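# Linear and Nonlinear Optimal Control of Multivariable Plants over Channels with Signal-to-Noise Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with Gaussian disturbances is controlled over a channel with colored Gaussian noise, signal-to-noise ratio (SNR) $\sigma^2$ and no feedback link. Johannesson, Rantzer and Bernhardsson reduced the design of linear time-invariant (LTI) controllers to a convex problem when the control, the measurement and the channel are all scalar. It is shown here that, for a scalar channel, the reduction holds as soon as either the control or the measurement is scalar.

Under the usual regularity assumptions of linear-quadratic-Gaussian (LQG) control, multivariable plants and channels are then treated with arbitrary causal controllers. The infimal SNR for mean-square stabilization is determined exactly. If the channel dimension equals the rank of the LQG controller, and that controller has no poles outside the unit circle, the optimal cost exceeds the LQG cost by $(\kappa+o(1))/\sigma^2$ for an explicit $\kappa$. The LTI coefficient can be larger by an arbitrary factor. For square, biproper, minimum phase LQG controllers, the pole condition is also necessary for this expansion.

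**Index Terms:** Colored noise, feedback capacity, LQG control, networked control systems, signal-to-noise ratio.

## I. Introduction

A noisy link between sensor and actuator splits a controller into an encoder and a decoder that know different things. Classical LQG theory then ceases to apply, and linear controllers need not be optimal.

Johannesson, Rantzer and Bernhardsson [1] solved the LTI version of this problem for a scalar control, measurement and channel. Their main theorem equates the infimal cost with the infimum of a convex functional of the Youla parameter. They ask what happens with several inputs, measurements or channels. They also ask whether non-LTI controllers can lower the cost, or the SNR needed for stabilization, when the noise is colored.

### A. Main Results and Outline

Theorem 1 extends the main theorem of [1] to all plants with one input or one measurement, over a scalar channel. It needs neither rational controllers nor conditions on the plant's poles and zeros on the unit circle. For regular plants, defined in Section III, the optimum is attained.

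The other two theorems concern regular multivariable plants, vector channels and all causal controllers.

- Theorem 2 finds the optimal cost to first order at high SNR, when the channel dimension equals the rank of the LQG controller and this controller has no poles outside the unit circle. The arithmetic mean over frequency in [1] is replaced by a geometric mean. If there are such poles, the coefficient is only bracketed. For square, biproper, minimum phase LQG controllers, they are proved to cause a strict loss.
- Theorem 3 gives the infimal stabilizing SNR in terms of the channel capacity with feedback delayed by the plant's relative degree.

Both questions about non-LTI controllers thus have affirmative answers.

Sections II and III set up the problem. Section IV treats LTI controllers and Section V general ones. Examples and conclusions follow, and one construction is deferred to the Appendix.

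### B. Previous Research

LTI stabilization over white noise channels is characterized in [2]. For first-order moving average noise, the threshold is tied to feedback capacity in [3], for minimum phase plants of relative degree one with one unstable pole. Recent conditions for vector channels [4], [5] concern linear codes with noiseless channel feedback. Sahai and Mitter [6] use the plant itself as a delayed feedback link, with bounded disturbances and conditions stated in terms of anytime capacity. Theorem 3 builds on their idea and on the capacity formula of Cover and Pombra [7].

With channel feedback and white noise, optimal linear designs are given in [8] and [9]. Nonlinear codes for scalar plants are studied in [10]. Information-theoretic cost bounds appear in [11] and [12], and Lemma 4 below is a bound of that kind. The issue here is when it can be reached without channel feedback.

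Kochman and Zamir [13] match colored sources to colored channels using lattices of growing dimension. The zero-delay code of Lemma 5 combines three known devices: sending a quantizer index together with its residual [14], integer-to-integer transforms [15], and precoding by rounding [16].

## II. Notation

The unit circle is $\mathbb T$, and $\int$ denotes the mean over $\mathbb T$. Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. Further, $\|X\|_2^2=\int|X|^2$, and $\|X\|_1$ is the mean of the sum of the singular values. The Hardy spaces of causal transfer matrices are $\mathcal H_1,\mathcal H_2,\mathcal H_\infty$, and $\mathcal{RH}_\infty$ consists of the stable, proper, real rational matrices.

For rational $X$ of normal rank $q$, with singular values $s_1\ge s_2\ge\cdots$, let
$$\mu(X)=\exp\int\log(s_1\cdots s_q).$$
For a sequence, $a^k=(a_0,\dots,a_k)$. The block Toeplitz matrix by which a causal $X$ acts on times $0,\dots,T-1$ is $X_{[T]}$. Filters start at rest. Differential entropy is $h$, mutual information is $I(\cdot\,;\cdot)$, and $\lfloor\cdot\rceil$ is componentwise rounding.

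## III. Problem Formulation

The plant is
$$
\begin{aligned}
x_{k+1}&=Ax_k+B_1v_k+B_2u_k,\\
z_k&=C_1x_k+D_{11}v_k+D_{12}u_k,\\
y_k&=C_2x_k+D_{21}v_k,
\end{aligned}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The pair $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. The transfer matrices are denoted $G_{zv},G_{zu},G_{yv},G_{yu}$. The channel is
$$r=t+Hw,\qquad t_k\in\mathbb R^\ell,$$
where $H,H^{-1}\in\mathcal{RH}_\infty$ and $\|H\|_2=1$. The sequences $v,w$ are independent standard Gaussian white noises.

The plant is *regular* if, at every point of $\mathbb T$,
$$\begin{bmatrix}A-zI&B_2\\C_1&D_{12}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A-zI&B_1\\C_2&D_{21}\end{bmatrix}$$
have full column rank and full row rank, respectively.

**The LTI problem.** Here $t=Cy$ and $u=Dr$, with $C,D$ causal and LTI. As in [1], internal stability means that all maps from signals added to $y,u,r$ to the signals $y,t,u$ lie in $\mathcal H_2$. The infimum of the stationary value of $\mathrm E|z_k|^2$, subject to internal stability and $\mathrm E|t_k|^2\le\sigma^2$, is $J_{\rm LTI}(\sigma^2)$.

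**The causal problem.** Here the plant is regular, and $x_0$ is an independent centered Gaussian vector with the steady-state Kalman prediction error covariance. The signals $t_k$ and $u_k$ are arbitrary Borel functions of $y^k$ and $r^k$, respectively. A controller is *admissible* if
$$\sup_k\mathrm E(|x_k|^2+|u_k|^2)<\infty,\qquad\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathrm E|t_k|^2\le\sigma^2.\tag{1}$$
The infimum of $\limsup_T T^{-1}\sum_{k<T}\mathrm E|z_k|^2$ over admissible controllers is $J^*(\sigma^2)$.

Take a doubly coprime factorization [17] over $\mathcal{RH}_\infty$,
$$G_{yu}=NM^{-1}=\tilde M^{-1}\tilde N,\qquad\begin{bmatrix}\tilde V&-\tilde U\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&U\\N&V\end{bmatrix}=I,\tag{2}$$
and put $e=\tilde Vu-\tilde Uy$ and $\varepsilon=\tilde My-\tilde Nu$. Then
$$u=Me+U\varepsilon,\qquad y=Ne+V\varepsilon,\qquad e=M^{-1}u-\Xi\varepsilon,\tag{3}$$
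where $\Xi=M^{-1}U=\tilde U\tilde M^{-1}$. In transfer function form, $z=G_1v+G_2e$ and $\varepsilon=G_3v$, where $G_1$, $G_2=G_{zu}M$ and $G_3=\tilde MG_{yv}$ belong to $\mathcal{RH}_\infty$.

For a regular plant, both LQG Riccati equations have stabilizing solutions [17], [18]. The factorization is then always chosen as follows. The signal $\varepsilon$ is the normalized innovation of the Kalman filter driven by $(u,y)$. The signal $e$ is the deviation of $u$ from the LQG control computed by this filter, multiplied by $(D_{12}^\top D_{12}+B_2^\top XB_2)^{1/2}$, where $X$ solves the control Riccati equation.

Thus $K_0=UV^{-1}=\tilde V^{-1}\tilde U$ is the LQG controller. Let $J_0$ be its cost. Two standard facts will be used.

**(F1)** $G_2^*G_2=I$, $G_3G_3^*=I$, and $\|G_1+G_2QG_3\|_2^2=J_0+\|Q\|_2^2$ for $Q\in\mathcal H_2$.

**(F2)** Under any causal controller, $\varepsilon$ is standard Gaussian white noise independent of $w$. The first condition in (1) is equivalent to $\sup_k\mathrm E|e_k|^2<\infty$, and the cost is then
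$$J_0+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathrm E|e_k|^2.$$

The last formula is the usual completion of squares. It applies because $u_k$ is a function of $(\varepsilon^k,w^k)$, and hence independent of the filtering error.

## IV. Optimal Linear Control

### A. Internal Stability

For causal $Q$, define
$$\tilde V_Q=\tilde V+Q\tilde N,\qquad\tilde U_Q=\tilde U+Q\tilde M,\qquad V_Q=V+NQ,$$
$$\Phi_Q=\tilde U_QV_Q,\qquad\tau_Q=\operatorname{tr}(\tilde U_QN).$$
Since $N$ and $\tilde N$ are strictly proper, $\tilde V_Q$ and $V_Q$ are invertible as power series in $z^{-1}$. The map $Q\mapsto K=\tilde V_Q^{-1}\tilde U_Q$ is a bijection of causal series, with inverse $Q=(\tilde VK-\tilde U)(\tilde M-\tilde NK)^{-1}$.

**Lemma 1.** *Let $Q$ correspond to $K=DC$, and put $\hat C=CV_Q$, $\hat D=\tilde V_QD$. This gives a bijection between causal pairs $(C,D)$ and causal triples $(Q,\hat C,\hat D)$ with $\hat D\hat C=\Phi_Q$. The loop is internally stable if and only if $Q,\hat C,\hat D,CN\hat D\in\mathcal H_2$. Its cost and transmit power are then*
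$$\|G_1+G_2QG_3\|_2^2+\|G_2\hat DH\|_2^2,\qquad\|\hat CG_3\|_2^2+\|CN\hat DH\|_2^2.\tag{4}$$
*If $\ell=1$, then $CN\hat D=\tau_Q$.*

*Proof.* The bijection follows from $\tilde V_QK=\tilde U_Q$. Multiplying $u=Ky+DHw$ by $\tilde V_Q$ and using (3) gives
$$e=Q\varepsilon+\hat DHw,\qquad t=\hat C\varepsilon+CN\hat DHw,$$
which yields (4). Signals added to $y$ and $u$ enter $\varepsilon$ through $[\tilde M\ \ \tilde N]$, which has a stable right inverse. The map $(e,\varepsilon)\mapsto(u,y)$ is stable with a stable inverse. This proves the stability criterion. For $\ell=1$, $CN\hat D=\operatorname{tr}(\tilde V_QDCN)=\tau_Q$. ∎

### B. Optimal Factorization

For the next two lemmas, let $\ell=\min(m,p)=1$, and put
$$\Theta=\{Q\in\mathcal H_2:\|H\tau_Q\|_2^2<\sigma^2\}.$$
The factorization idea of [1] will be applied to $\Phi_Q$ instead of $K$. Since $\Phi_Q\in\mathcal H_1$, poles of $K$ on $\mathbb T$ then cause no difficulty.

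**Lemma 2.** *Let $Q\in\Theta$, $\alpha=\sigma^2-\|H\tau_Q\|_2^2$ and $a=\|HG_2\Phi_QG_3\|_1$. For every $\eta>0$ there are $\hat C,\hat D\in\mathcal H_2$ with*
$$\hat D\hat C=\Phi_Q,\qquad\|\hat CG_3\|_2^2\le\alpha,\qquad\|G_2\hat DH\|_2^2\le a^2/\alpha+\eta.$$
*For a regular plant, $\eta=0$ is allowed.*

*Proof.* If $\Phi_Q=0$, take both factors to be zero. Otherwise $\log|\Phi_Q|$ is integrable. Suppose $m=1$. For $\delta>0$, let $f$ be the scalar outer function with
$$|f|^2=\frac{|\Phi_QG_3|+\delta|\Phi_Q|}{|HG_2|+\delta}.$$
The ratio $|f|^2/|\Phi_Q|$ lies between positive constants, so $f$ and $\Phi_Q/f$ are square integrable. They are in the Smirnov class, and hence in $\mathcal H_2$ [19].

Both $\|HG_2f\|_2^2$ and $\|\Phi_QG_3/f\|_2^2$ are at most $a+c\delta$, with $c>0$ independent of $\delta$. Take $\hat C=\gamma\Phi_Q/f$ and $\hat D=f/\gamma$, where $\gamma^2=\alpha/(a+c\delta)$ and $\delta$ is small.

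If $p=1$, use $|f|^2=(|HG_2\Phi_Q|+\delta|\Phi_Q|)/(|G_3|+\delta)$, $\hat C=\gamma f$ and $\hat D=\Phi_Q/(\gamma f)$. For a regular plant, (F1) shows that both constructions work with $\delta=0$. ∎

### C. Equivalent Convex Problem

For $Q\in\Theta$, define
$$\varphi(Q)=\|G_1+G_2QG_3\|_2^2+\frac{\|HG_2\Phi_QG_3\|_1^2}{\sigma^2-\|H\tau_Q\|_2^2}.$$
Following a device in [1], write $\varphi=\sup_{\nu\ge0}\varphi_\nu$, where
$$\varphi_\nu(Q)=\|G_1+G_2QG_3\|_2^2+2\nu\|HG_2\Phi_QG_3\|_1+\nu^2(\|H\tau_Q\|_2^2-\sigma^2).$$
The supremum extends $\varphi$ to all of $\mathcal H_2$, possibly with the value $+\infty$.

**Lemma 3.** *The extended functional $\varphi$ is convex and lower semicontinuous.*

*Proof.* By (2), $V_Q\tilde M=I+N\tilde U_Q$. Since $\tilde U_Q$ is a row or a column, $\tilde U_QN\tilde U_Q=\tau_Q\tilde U_Q$. Hence
$$\Phi_Q=(1+\tau_Q)(Q+\Xi).$$
This matrix has rank at most one. At almost every frequency, the integrand of $\varphi_\nu$ therefore equals
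$$\big(|G_2(Q+\Xi)G_3|+\nu|H|\,|1+\tau_Q|\big)^2$$
plus a real affine function of $Q$. The square of a nonnegative convex function is convex. Thus each $\varphi_\nu$ is convex. Each is also continuous on $\mathcal H_2$, and the claim follows by taking the supremum. ∎

**Theorem 1.** *Suppose $\ell=\min(m,p)=1$ and $\Theta\ne\emptyset$. Then*
$$J_{\rm LTI}(\sigma^2)=\inf_{Q\in\Theta}\varphi(Q),$$
*and this is a convex problem. If the plant is regular, both infima are attained.*

*Proof.* Lemmas 1 and 2 give "$\le$". Conversely, let $(C,D)$ be feasible with cost $J$. The inequality
$$2\nu\|HG_2\hat D\hat CG_3\|_1\le\|G_2\hat DH\|_2^2+\nu^2\|\hat CG_3\|_2^2$$
and (4) give $\varphi(Q)\le J$ and $\|H\tau_Q\|_2\le\sigma$. For $Q_1\in\Theta$ and $0<\lambda<1$, the point $(1-\lambda)Q+\lambda Q_1$ lies in $\Theta$. Its value is at most $(1-\lambda)J+\lambda\varphi(Q_1)$. Letting $\lambda\to0$ gives "$\ge$".

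For a regular plant, $\varphi(Q)\ge J_0+\|Q\|_2^2$, so Lemma 3 gives a minimizer in $\mathcal H_2$. If it were outside $\Theta$, finiteness of $\varphi$ would force $\Phi_Q=0$. Then $\tilde U_Q=0$ and $\tau_Q=0$, a contradiction. Lemma 2 with $\eta=0$ now supplies an optimal controller. ∎

*Remark 1.* For $m=p=1$ and $S=(1-KG_{yu})^{-1}$, one has $\tau_Q=S-1$ and $G_2\Phi_QG_3=KS^2G_{zu}G_{yv}$. So $\varphi$ is the functional of [1]. Its infimum over rational $Q$ is the same, since $\varphi$ is continuous on the open set $\Theta$.

*Remark 2.* For $m=p=2$, the feasible Youla parameters need not form a convex set, whatever $\ell$ is. Take $G_{yu}=z^{-1}I$ with the trivial factorization, and let $\mathbf e_1,\mathbf e_2$ be the unit vectors. The parameters $b\,\mathbf e_1\mathbf e_2^\top$ and $b\,\mathbf e_2\mathbf e_1^\top$ are realized on one channel with $CN\hat D=0$ and arbitrarily small encoder gain. At their midpoint, $CN\hat D$ has the nonzero eigenvalues $\pm b/(2z)$ of $\hat DCN=Q/z$. For large $b$, this violates the power constraint.

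## V. Optimal Causal Control

In this section the plant is regular and $K_0$ has normal rank $q\ge1$. Let $\Lambda_G$ and $\Lambda_K$ be the products of $\max(1,|\lambda|)$ over the eigenvalues of $A$ and the poles of $K_0$, respectively. Define
$$\Phi=\tilde UV,\qquad\kappa=q^2\big(\Lambda_G\,\mu(\Xi)\,\mu(H)\big)^{2/q}.$$

Jensen's formula gives $\mu(H)=|\det H(\infty)|$, $\mu(M)=\Lambda_G|\det M(\infty)|$ and $\mu(\tilde VM)=\Lambda_G\Lambda_K$. Moreover, $\Phi=(\tilde VM)\Xi$. The matrix $\tilde VM=I+\tilde UN$ preserves the range of $\Xi$ and acts as the identity on the quotient. Therefore
$$\mu(\Phi)=\Lambda_G\Lambda_K\,\mu(\Xi).\tag{5}$$

The Smith form over $\mathcal{RH}_\infty$ writes $\tilde U$ as a left invertible $m\times q$ matrix times a $q\times p$ matrix. Normalizing the first factor by spectral factorization gives
$$\tilde U=\Omega\tilde U',\qquad\Omega^*\Omega=I_q,\qquad\Omega,\tilde U'\in\mathcal{RH}_\infty.\tag{6}$$

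### A. An Information Bound

**Lemma 4.** *Let an admissible controller have cost $J_0+\mathcal E$. For every $\beta>0$,*
$$\liminf_{T\to\infty}\frac{h(r^{T-1})-h((Hw)^{T-1})}T\ge\log\Lambda_G+\frac12\int\log\det(I+\beta\Xi\Xi^*)-\frac q2\log\Big(1+\frac{\beta\mathcal E}q\Big).$$

*Proof.* Stack the signals over times $0,\dots,T-1$. Given $\varepsilon$, the input $t_k$ is a function of $r^{k-1}$, so the map from $Hw$ to $r$ preserves volume. Hence $I(\varepsilon;r)=h(r)-h(Hw)$.

Let $s=\sqrt\beta\,\Xi_{[T]}\varepsilon+\omega$, with $\omega$ an independent standard Gaussian vector. Let $\Pi$ be the covariance of $\Xi_{[T]}(\varepsilon-\mathrm E[\varepsilon|r])$. Data processing and the Gaussian entropy bound give
$$2I(\varepsilon;r)\ge2I(s;r)\ge\log\det(I+\beta\Xi_{[T]}\Xi_{[T]}^\top)-\log\det(I+\beta\Pi).$$
By (6), $\operatorname{rank}\Pi\le qT$. By (3), $\operatorname{tr}\Pi\le\mathrm E|e|^2$, since $u$ is a function of $r$. The last logarithm is thus at most $qT\log(1+\beta\,\mathrm E|e|^2/(qT))$.

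With $W=[M\ \ \sqrt\beta U]$, the first determinant is $\det(W_{[T]}W_{[T]}^\top)/|\det M(\infty)|^{2T}$. Since $M\tilde V-U\tilde N=I$, the matrix $W$ has a stable right inverse. So $W_{[T]}W_{[T]}^\top\succeq cI$ for some $c>0$ and all $T$.

The covariance of $T$ samples of a stationary process with spectrum $WW^*$ exceeds $W_{[T]}W_{[T]}^\top$ by a matrix of bounded rank and norm, which comes from the initial state. The two log-determinants therefore differ by $O(1)$. By the Kolmogorov–Szegő prediction formula, the stationary one is at least
$$T\int\log\det WW^*=2T\log\mu(M)+T\int\log\det(I+\beta\Xi\Xi^*).$$
Combining the estimates proves the lemma. ∎

### B. A Nonlinear Controller

**Lemma 5.** *If $\ell=q$, then $\limsup_{\sigma\to\infty}\sigma^2(J^*-J_0)\le\Lambda_K^{2/q}\kappa$.*

*Proof.* The encoder forms $s=\tilde U'y$. The decoder forms an estimate $\hat s$ and applies $u=\tilde V^{-1}\Omega\hat s$. With $\Phi'=\tilde U'V$,
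$$e=\Omega(\hat s-s),\qquad s=\Phi'\varepsilon+\tilde U'Ne,\qquad\mu(\Phi')=\mu(\Phi).\tag{7}$$

Fix $b>q(\mu(H)\mu(\Phi))^{2/q}$. Factor $WW^*=\Phi'\Phi'^*+\delta I$ with $W,W^{-1}\in\mathcal{RH}_\infty$, and set $Y=(\mu(H)\mu(W))^{-1/q}WH$. Here $\|W^{-1}\Phi'\|_2^2\le q$, and $\mu(W)\to\mu(\Phi)$ as $\delta\to0$. So for small $\delta>0$,
$$|\det Y(\infty)|=1,\qquad Y^{-1}\in\mathcal{RH}_\infty,\qquad\|HY^{-1}\Phi'\|_2^2<b.$$
These properties survive a sufficiently late truncation of the impulse response. Assume therefore that $Y=\sum_{i=0}^LY_iz^{-i}$.

The matrix $Y_0$ is a product of elementary shears and possibly a sign change. Rounding the increment in each shear gives a bijection $\pi$ of $\mathbb Z^q$ with $\sup_j|\pi(j)-Y_0j|<\infty$.

Let $\gamma=\sigma/\sqrt b$, $\Delta=\gamma^{-1/2}$ and $\eta=\gamma^{-1/4}$, with $\sigma$ large. The encoder writes $s_k=\Delta(a_k+f_k)$, where $a_k=\lfloor s_k/\Delta\rceil$. It solves
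$$a_k=\pi(j_k)+\Big\lfloor\sum_{i=1}^LY_ij_{k-i}\Big\rceil\tag{8}$$
recursively for $j_k\in\mathbb Z^q$, and transmits $t=\gamma\Delta H(j+(1-\eta)f)$. Since $Yj-s/\Delta$ is bounded by a deterministic constant,
$$t=\gamma HY^{-1}s+O(\gamma\Delta).\tag{9}$$

The decoder computes
$$\rho=\frac{H^{-1}r}{\gamma\Delta}=j+(1-\eta)f+\frac w{\gamma\Delta}.$$
It sets $\hat j=\lfloor\rho\rceil$ and $\hat f=(\rho-\hat j)/(1-\eta)$. It then obtains $\hat a$ from $\hat j$ by (8), and puts $\hat s=\Delta(\hat a+\hat f)$.

Suppose all components of $w_{k-L},\dots,w_k$ have modulus below $\eta\gamma\Delta/2=\gamma^{1/4}/2$. Then $\hat j=j$ at these times, and $\hat s_k-s_k=w_k/(\gamma(1-\eta))$. The complementary event has probability $O(\exp(-\sqrt\gamma/8))$. On it, (8) still gives
$$|\hat s_k-s_k|\le c\Big(\Delta+\gamma^{-1}\sum_{i=0}^L|w_{k-i}|\Big),$$
whatever $s$ is. Hence $\sup_k\mathrm E|\hat s_k-s_k|^2\le(q+o(1))/\gamma^2$.

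By (7) and (F2), the loop is stable, with cost at most $J_0+(qb+o(1))/\sigma^2$. By (7) and (9), the power is at most $\gamma^2(\|HY^{-1}\Phi'\|_2+o(1))^2$, which is below $\sigma^2$ for large $\sigma$. Let $b$ decrease to its lower limit and use (5). ∎

### C. Unstable LQG Controllers

The factor $\Lambda_K^{2/q}$ in Lemma 5 cannot in general be replaced by one. The next proof shows that a controller meeting the information bound must pass fresh channel noise into $u$ without ever correcting it. An unstable mode of $K_0$ rules this out.

**Lemma 6.** *Suppose $m=p=\ell=q$, $K_0(\infty)$ is invertible, and $K_0$ has no zeros in $|z|>1$. If $\Lambda_K>1$, then $\liminf_{\sigma\to\infty}\sigma^2(J^*-J_0)>\kappa$.*

*Proof.* There are $\zeta$ with $|\zeta|>1$ and a complex unit vector $a$ such that $a^*\tilde V(\zeta)=0$. The row $a^*\tilde V/(1-\zeta z^{-1})$ is stable. Applying it to $u$ gives a signal $\xi$ with $\sup_k\mathrm E|\xi_k|^2<\infty$ and
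$$\xi_k-\zeta\xi_{k-1}=a^*e_k+a^*(\tilde Uy)_k.\tag{10}$$

Assume the claim is false. Put $\bar e=\sigma\sqrt{q/\kappa}\,e$, $\bar r=\sqrt q\,r/\sigma$ and $\bar t=\sqrt q\,t/\sigma$. There are then a sequence $\sigma\to\infty$, admissible controllers and horizons $T$ such that
$$\mathrm E|\bar e_k|^2\le q+o(1),\qquad\mathrm E|\bar r_k|^2\le q+o(1),\qquad\frac{\sigma^2}T\sup_j\mathrm E|\xi_j|^2\to0.\tag{11}$$
Here $k$ is an independent random time, uniform on $\{0,\dots,T-1\}$. All limits are along this sequence, and $o_P(1)$ denotes a term tending to zero in probability. The subscript $k$ is dropped in Steps 1–3. Let $\mathcal F=(k,\varepsilon^{k-1},w^{k-1})$.

The following consequence of the Cauchy–Schwarz inequality will be used twice:
$$\mathcal N(b,I)(S)\le\exp(|b-b'|^2/2)\,\mathcal N(b',I)(S)^{1/2}.\tag{12}$$
It shows that shifting a Gaussian mean by a tight amount preserves events of vanishing probability.

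*Step 1: equality conditions.* Given $\mathcal F$, put $\rho=H(\infty)^{-1}r$. By (3), there are functions $f,g$, depending on $\mathcal F$, such that
$$\rho=f(\varepsilon)+w,\qquad\bar e=g(\rho)-L\varepsilon,\qquad L=\sigma\sqrt{q/\kappa}\,\Xi(\infty).$$
The assumptions on $K_0$ give $\mu(U)=|\det U(\infty)|$, and thus $\Lambda_G\mu(\Xi)=|\det\Xi(\infty)|$. So $(\varepsilon,w)\mapsto(\bar r,\bar e)$ is a Borel bijection that multiplies volume by
$$(q/\sqrt\kappa)^q\,|\det H(\infty)\det\Xi(\infty)|=1.$$
Given $\mathcal F$, the log-likelihood ratio of $(\bar r,\bar e)$ against the standard Gaussian law is therefore
$$Z=\tfrac12(|\bar r|^2+|\bar e|^2-|\varepsilon|^2-|w|^2).$$

By (11), the relative entropy $\mathrm EZ$ tends to zero. As $\mathrm E\exp(-Z)=1$, the nonnegative variable $Z+\exp(-Z)-1$ has vanishing mean, so $Z=o_P(1)$. By the chain rule and Pinsker's inequality, the law of $\bar e$ given $(\mathcal F,\rho)$ approaches $\mathcal N(0,I)$ in expected total variation. With (11), this makes $|\bar e|^2$ uniformly integrable.

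The variable $c=|\bar t|^2-|\varepsilon|^2$ is independent of $w$. Since $\bar r-\bar t=o_P(1)$, one has $|w|^2-c=|\bar e|^2+o_P(1)$, which converges in law to $\chi_q^2$. The characteristic function of $\chi_q^2$ has no zeros, so $c=o_P(1)$. Thus
$$|\bar t|^2-|\varepsilon|^2=o_P(1),\qquad|\bar e|-|w|=o_P(1).\tag{13}$$

*Step 2: the error is caused by the current channel noise.* Define
$$\psi(\varepsilon,\rho)=\big|\,|g(\rho)-L\varepsilon|-|\rho-f(\varepsilon)|\,\big|.$$
Given $(\mathcal F,\varepsilon,\rho)$, draw $\rho'$ from $\mathcal N(f(\varepsilon),I)$. Independently, draw $\varepsilon'$ from the law of $\varepsilon$ given $(\mathcal F,\rho)$.

By (13), $\psi(\varepsilon',\rho)=o_P(1)$. The vector $f(\varepsilon)-f(\varepsilon')$ is tight, being a difference of two standard Gaussian vectors. Comparing $\mathcal N(f(\varepsilon),I)$ with $\mathcal N(f(\varepsilon'),I)$ by (12) gives $\psi(\varepsilon',\rho')=o_P(1)$ as well. The triangle inequality now yields
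$$X:=\big|\,|g(\rho)-g(\rho')|-|\rho-\rho'|\,\big|\le2|g(\rho)-L\varepsilon'|+o_P(1).$$

Up to $o(1)$ in total variation, $g(\rho)-L\varepsilon'$ is standard Gaussian and independent of $(\mathcal F,\rho,\rho')$, hence of $X$. So $\Pr(X>3\eta)\Pr(|w|<\eta)\to0$ for every $\eta>0$, which means that $X=o_P(1)$.

Since $\rho-\rho'$ has law $\mathcal N(0,2I)$, Fatou's lemma gives
$$2q-o(1)\le\mathrm E|g(\rho)-g(\rho')|^2=2\mathrm E|\bar e|^2-2\mathrm E\big|\mathrm E[\bar e|\mathcal F,\varepsilon]\big|^2.$$
By (11), $\mathrm E[\bar e|\mathcal F,\varepsilon]\to0$ in mean square.

*Step 3: the measurements reveal almost nothing about the channel noise.* Write $V(\infty)^{-1}y=\varepsilon+\hat y$, where $\hat y$ is $\mathcal F$-measurable. By (3), $\hat y$ is a fixed stable filter of the innovations plus a term vanishing in mean square. So $|\hat y|^2$ is uniformly integrable.

Let $\mathcal Y=(k,y^{k-1})$. Since there is no channel feedback, $|\bar t|^2=\phi(\mathcal Y,\varepsilon+\hat y)$ for some function $\phi$. Let $\hat y'$ be a conditionally independent copy of $\hat y$ given $\mathcal Y$, chosen so that $\varepsilon$ is independent of $(\mathcal Y,\hat y,\hat y')$. Put $b=\hat y-\hat y'$.

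By (13), both $\phi(\mathcal Y,\varepsilon+\hat y)$ and $\phi(\mathcal Y,\varepsilon+\hat y')$ equal $|\varepsilon|^2+o_P(1)$. Use (12) to replace $\varepsilon$ by $\varepsilon+b$ in the second relation, and subtract the first:
$$2\varepsilon^\top b+|b|^2=o_P(1).$$
Given $b$, the left side is Gaussian with standard deviation $2|b|$. Hence $b\to0$ in probability, and in mean square by uniform integrability.

Let $\mathcal G_j$ be the $\sigma$-algebra generated by $(y^{T-1},w^j)$, and let $\mathcal G=(k,y^{T-1},w^{k-1})$. The chain rule and the Gaussian entropy bound give
$$I(w;\mathcal G)=\frac{I(w^{T-1};y^{T-1})}T=h(\varepsilon+\hat y|\mathcal Y)-h(\varepsilon)\le\tfrac14\mathrm E|b|^2\to0.$$
By Pinsker's inequality, there is a coupling in which $w$ agrees, with probability $1-o(1)$, with a standard Gaussian $w^\circ$ independent of $\mathcal G$.

Now $\bar e$ is a function of $w$ and of the $\mathcal G$-measurable pair $(\mathcal F,\varepsilon)$. Substituting $w^\circ$ for $w$ preserves its law, and so changes it by $o(1)$ in mean square. The new variable has conditional mean $\mathrm E[\bar e|\mathcal F,\varepsilon]$ given $\mathcal G$. Step 2 therefore implies
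$$\frac1T\sum_{j<T}\beta_j^2\to0,\qquad\beta_j^2:=\mathrm E\big|\mathrm E[\bar e_j|\mathcal G_{j-1}]\big|^2.\tag{14}$$

*Step 4: contradiction.* For fixed $i<T$, summing (10) gives
$$\zeta^{i+1-T}\xi_{T-1}-\zeta\xi_{i-1}=\sum_{j=i}^{T-1}\zeta^{i-j}a^*\big(e_j+(\tilde Uy)_j\big).$$
Apply the orthogonal projection $\mathrm E[\,\cdot\,|\mathcal G_i]-\mathrm E[\,\cdot\,|\mathcal G_{i-1}]$. It annihilates $\xi_{i-1}$ and the terms $(\tilde Uy)_j$. In the mean-square norm, it moves $\bar e_i$ by $\beta_i$, and maps $\bar e_j$ to a vector of norm at most $\beta_j$ for $j>i$. Hence
$$(\mathrm E|a^*\bar e_i|^2)^{1/2}\le\sum_{j=i}^{T-1}|\zeta|^{i-j}\beta_j+\sigma\sqrt{q/\kappa}\,|\zeta|^{i+1-T}(\mathrm E|\xi_{T-1}|^2)^{1/2}.$$
Square and average over $i$. Young's convolution inequality, (11) and (14) give $\mathrm E|a^*\bar e_k|^2\to0$. This is impossible, since $\bar e_k$ converges in law to $\mathcal N(0,I)$. ∎

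### D. The Optimal Cost at High SNR

**Theorem 2.** *Suppose the plant is regular and $\ell=q\ge1$.*

1. *For every $\sigma>0$, $J^*(\sigma^2)\ge J_0+\kappa/(\sigma+1)^2$.*
2. *As $\sigma\to\infty$, $J^*(\sigma^2)\le J_0+(\Lambda_K^{2/q}\kappa+o(1))/\sigma^2$. In particular, if $K_0$ has no poles in $|z|>1$, then*
$$J^*(\sigma^2)=J_0+\frac{\kappa+o(1)}{\sigma^2}.\tag{15}$$
3. *If $K_0$ is square, invertible at infinity and has no zeros in $|z|>1$, then (15) holds if and only if $K_0$ has no poles in $|z|>1$.*

*Proof.* The average of $\mathrm E|r_k|^2$ is asymptotically at most $(\sigma+1)^2$. The left side in Lemma 4 is thus at most $\frac q2\log((\sigma+1)^2/q)-\log\mu(H)$. The integral term on the right is at least $\frac q2\log\beta+\log\mu(\Xi)$. Letting $\beta\to\infty$ proves part 1. Parts 2 and 3 follow from Lemmas 5 and 6. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, let $H=H_sI$ with $H_s$ scalar. Then*
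$$\liminf_{\sigma\to\infty}\sigma^2(J_{\rm LTI}-J_0)\ge\|H_s\Phi\|_1^2\ge\Lambda_K^{2/q}\kappa.$$
*If $\min(m,p)=1$, the limit exists and equals $\|H_s\Phi\|_1^2$. Unless the $q$ largest singular values of $H_s\Phi$ all equal one constant on $\mathbb T$, one has $J^*<J_{\rm LTI}$ for all large $\sigma$.*

*Proof.* By (4), (F1) and the Cauchy–Schwarz inequality, a feasible LTI controller costs at least $J_0+\|Q\|_2^2+\|H_s\Phi_Q\|_1^2/\sigma^2$. If the excess cost tends to zero, then $Q\to0$ in $\mathcal H_2$, and so $\Phi_Q\to\Phi$ in $\mathcal H_1$. This gives the first inequality. For $\min(m,p)=1$, taking $Q=0$ in Theorem 1 gives the matching upper bound. The second inequality and its equality case follow from (5) and the arithmetic–geometric mean inequality. ∎

### E. Stabilizability

Suppose $\Lambda_G>1$. Let $d\ge1$ be the relative degree, that is, the least integer with $C_2A^{d-1}B_2\ne0$. Define
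$$\mathcal C_{d,T}(P)=\max\frac1{2T}\log\frac{\det\operatorname{Cov}(t+H_{[T]}w)}{\det(H_{[T]}H_{[T]}^\top)}.$$
The maximum is over $t=\theta+Bw$ with $\mathrm E|t|^2\le TP$. Here $\theta$ is centered Gaussian and independent of $w$, and the blocks of $B$ satisfy $B_{kj}=0$ for $j>k-d$. This is the Cover–Pombra expression [7] with feedback delay $d$. Put $\mathcal C_d=\limsup_T\mathcal C_{d,T}$.

**Lemma 7.** *If $\mathcal C_d(P)>\log\Lambda_G$ for some $P<\sigma^2$, then an admissible controller exists.*

The construction is given in the Appendix.

**Theorem 3.** *Suppose the plant is regular and $\Lambda_G>1$, with $m,p,\ell$ arbitrary. Let*
$$\sigma_*^2=\inf\{P:\mathcal C_d(P)>\log\Lambda_G\}.$$
*An admissible controller exists if $\sigma^2>\sigma_*^2$, and none exists if $\sigma^2<\sigma_*^2$. For $H=I/\sqrt\ell$, the threshold is $\sigma_*^2=\Lambda_G^{2/\ell}-1$.*

*Proof.* Sufficiency is Lemma 7. For necessity, take an admissible controller and stack its signals over a horizon $T$. Since $t_k$ is a function of $(\varepsilon^k,w^{k-d})$, the matrix $B=\mathrm E\,tw^\top$ has the required zero blocks.

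Replace $t-Bw$ by an independent centered Gaussian vector with the same covariance. This preserves $\operatorname{Cov}(r)$, does not increase the power, and does not decrease $h(r)$. Lemma 4 with $\beta\to0$ thus gives $\mathcal C_d(P)\ge\log\Lambda_G$ for all $P>\sigma^2$.

Each $\mathcal C_{d,T}$ is concave, because the allowed joint covariances of $(t,w)$ form a convex set. Also, $\mathcal C_{d,T}(P)\ge\frac\ell2\log(1+P/(\ell\|H\|_\infty^2))$ for all $T$. Any $P'>\sigma^2$ is a proper convex combination of some $P>\sigma^2$ and an arbitrarily large power. Hence $\mathcal C_d(P')>\log\Lambda_G$, and $\sigma^2\ge\sigma_*^2$.

For $H=I/\sqrt\ell$, one has $\mathrm E|r_k|^2=\mathrm E|t_k|^2+1$. Hence $\mathcal C_{d,T}(P)\le\frac\ell2\log(1+P)$, with equality for white inputs. ∎

## VI. Examples

Consider $x_{k+1}=x_k+u_k+v_k$ and $y_k=x_k$. For $0<b<1$, let
$$|z_k|^2=x_k^2+\frac{b\,u_k^2}{(1-b)^2},\qquad H=\frac{\sqrt{1-b^2}}{1-bz^{-1}}.$$
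Then $J_0=1/(1-b)$, $K_0=-(1-b)$ and $\Phi=-1/(1-bz^{-1})$. Theorem 2 and Corollary 1 give
$$J^*-J_0\sim\frac{1-b^2}{\sigma^2},\qquad J_{\rm LTI}-J_0\sim\frac1{(1-b^2)\sigma^2}.$$
The ratio of the coefficients is about $27.7$ for $b=0.9$, and is unbounded as $b\to1$.

Next take the example of [1], where all four plant transfer functions equal $1/(z(z-2))$ and $H=1$. LTI stabilization requires $\sigma^2>12$, whereas Theorem 3 gives $\sigma_*^2=3$. Here $J_0=5$ and $K_0=-4/(1+2z^{-1})$, so $\kappa=16$ and $\Lambda_K=2$. Lemmas 5 and 6 give
$$16<\liminf_{\sigma\to\infty}\sigma^2(J^*-5)\le\limsup_{\sigma\to\infty}\sigma^2(J^*-5)\le64.$$
The LTI coefficient is $16\|1+2z^{-1}\|_1^2\approx72.4$.

## VII. Conclusion

The convex solution of [1] extends to every plant with a single input or a single measurement, over a scalar channel. For regular multivariable plants and unrestricted causal controllers, the stabilization threshold depends on the plant only through $\Lambda_G$ and $d$. For $\ell=q$ and $\Lambda_K=1$, the optimal cost is also determined to first order at high SNR. When the LQG controller is square, biproper and minimum phase, any pole of it outside the unit circle makes the information bound asymptotically unattainable.

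The exact coefficient for $\Lambda_K>1$ is not determined here. Neither are the asymptotics for $\ell\ne q$, the optimal nonlinear cost at intermediate SNR, or feasibility at $\sigma=\sigma_*$.

## Appendix

*Proof of Lemma 7.* The parameters are fixed in the following order: $g$, $T_0$, $\delta$, the period $T$, a quantizer, a gain $\gamma$, and a scale $R$. Constants $c,\alpha>0$ do not depend on the last four.

*Restarting the channel.* Let a nominal input $t^\circ$ be supported on time slots, each followed by $g$ idle samples. Apply $H^{-1}$ to each slot separately, and cut the result off after the idle samples. Call the resulting sequence $a$, and transmit $t=Ha$.

The difference $a-H^{-1}t^\circ$ involves only lags above $g$ in the impulse response of $H^{-1}$. On every initial time interval, therefore, $|t|\le(1+\eta_g)|t^\circ|$, where $\eta_g\to0$. Fix $g$ with $(1+\eta_g)^2P\le\sigma^2$. The decoder computes $H^{-1}r=a+w$, so each slot acts as a fresh copy of the channel, started at rest, with input $t^\circ$.

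*Feedback through the plant* (cf. [6]). Let $\chi=\det(I-z^{-1}A)$. By the Cayley–Hamilton theorem, $\chi y=N_1u+N_2v$ from time $n$ on, where $N_1,N_2$ are polynomial matrices in $z^{-1}$ of degree at most $n$. Some entry of $N_1$ has its first nonzero coefficient at lag $d$.

After $n$ samples with $u=0$, the decoder can apply $\gamma$ times an integer from a finite alphabet to the corresponding input, once per sample. The encoder recovers each symbol $d$ samples later, by subtracting the earlier symbols' contributions and rounding to the alphabet. The noise on this link is $N_2v$, whatever the state is. Over a fixed period, the probability of any link error thus tends to zero as $\gamma\to\infty$.

*A block code.* Choose $T_0$ and $\delta>0$ with
$$(1-2\delta)\frac{T_0}{T_0+g}\,\mathcal C_{d,T_0}(P)>\log\Lambda_G,\tag{16}$$
and take maximizing $\theta,B$. With exact feedback of delay $d$, the encoder knows $w^{k-d}$ and can send $t^\circ=\theta+Bw$. Successive slots then form the memoryless Gaussian channel $\theta\mapsto\theta+(B+H_{[T_0]})w$. Its mutual information is $T_0\mathcal C_{d,T_0}(P)$, because $\det(B+H_{[T_0]})=\det H_{[T_0]}$.

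At any smaller rate, there are codes with codeword energy at most $\mathrm E|\theta|^2$ per slot whose maximal error probability under maximum likelihood decoding decays exponentially in the length [20, Ch. 7]. By (16), any one of $\Lambda_G^T\exp(o(T))$ messages can therefore be sent in $(1-2\delta)T$ samples. The error probability is at most $\exp(-\alpha T)$, and the expected nominal energy is at most $(1-2\delta)TP$.

For a fixed message, the encoder is affine in the fed-back values. Replace these by finitely quantized values, rounded toward zero. As the quantizer becomes finer and wider, the inputs converge almost surely and in mean square. The decision boundaries have probability zero, so the error probabilities and energies converge too.

The quantized values can be returned through the plant. The nominal inputs then take finitely many values, so link errors have vanishing effect as $\gamma\to\infty$. For a fine quantizer and large $\gamma$, the error probability is at most $2\exp(-\alpha T)$ and the energy at most $(1-\delta)TP$.

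*The control law.* Let $\xi$ be the component of $x$ belonging to the eigenvalues with $|\lambda|\ge1$, and let $A_u$ be its system matrix. It is controllable from $u$, and $|\det A_u|=\Lambda_G$. The singular values of the power $A_u^{T}$ have product $\Lambda_G^T$, and their reciprocals are polynomially bounded in $T$.

A volume count, as in the data-rate theorem [21], therefore gives a subset $\mathcal B$ of the centered unit cube with at most $\Lambda_G^T\exp(o(T))$ elements and the following property. Each $b$ in the cube has some $b'\in\mathcal B$ with $T^2|A_u^T(b-b')|\le1$. Label the elements of $\mathcal B$ by $\lfloor\delta T\rfloor$ digits, in a base independent of $T$.

Each period consists of five stages, which fit into $T$ samples when $T$ is large.

1. The decoder applies $u=0$ for $n$ samples. By detectability, the encoder obtains an estimate $\tilde\xi$ of the period's initial $\xi$, with an error of fixed covariance. It writes $\tilde\xi=RT^2(j+b)$, with $j=\lfloor\tilde\xi/(RT^2)\rceil$.
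2. The label of $b'$ is sent with the block code.
3. The decoder returns its decision as one symbol through the plant.
4. The encoder lists the differences between the true and returned digits, followed by the entries of $j$. In one slot, it sends these integers so that they appear multiplied by $T$ in the whitened output. The decoder rounds, corrects its label, and obtains $\hat j$ and $\hat b$. An invalid label gives $\hat b=0$.
5. In the last $n$ samples, the decoder applies an input that subtracts $A_u^T\hat\xi$ from the next period's initial $\xi$, where $\hat\xi=RT^2(\hat j+\hat b)$.

Stage 4 uses the known device of sending rare corrections at high amplitude [22].

*Stability and power.* The next initial value is $A_u^T(\tilde\xi-\hat\xi)+\omega$. The term $\omega$ collects the disturbances, the estimation error and the link signals. Its second moment is bounded independently of $R$ and of the period.

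If the link works and all roundings in stage 4 are correct, then $|A_u^T(\tilde\xi-\hat\xi)|\le R$. For large $\gamma$, this fails with probability at most $cT\exp(-T^2/8)$. The rounding errors depend only on the noise $w'$ of stage 4, so in all cases
$$|A_u^T(\tilde\xi-\hat\xi)|\le R\exp(cT)(1+|w'|).$$
By the Cauchy–Schwarz inequality, $\mathrm E|A_u^T(\tilde\xi-\hat\xi)|^2\le2R^2$ for large $T$. Taking $R$ large gives $\mathrm E|\tilde\xi|^2\le4R^2$ in every period. The second moments of $\xi$ and $u$, and hence of $x$, are then bounded in time.

Finally, $|j|\le2|\tilde\xi|/(RT^2)$, so $\mathrm E|j|^2\le16/T^4$. The digit differences are bounded, and vanish unless stage 2 or the link fails. Stage 4 therefore has expected nominal energy at most
$$cT^2\big(T\exp(-\alpha T)+T^{-4}\big),$$
which is below $\delta TP$ for large $T$. Each period thus uses expected nominal energy at most $TP$, and (1) holds. ∎
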